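# Near-Optimal Differentially-Private Counting of Lattice Polygons under Arbitrary Convex Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planners who work with location data often need to know how many users frequent an area of their choosing. Fanaeepour and Rubinstein release private Euler histograms for this purpose, with one convex region per user, but their guarantees cover only queries that are convex unions of histogram cells. We determine the price of lifting this restriction, up to logarithmic factors, for regions with integer vertices. Each user holds a convex lattice polygon of diameter at most $k\le n$ in $[0,n]^2$, and every closed convex set is a query. For $\epsilon\le1$ and at least $n^4/\epsilon$ users, the optimal worst-case root-mean-square error per query is $\tilde\Theta(\sqrt{nk}/\epsilon)$ under $\epsilon$-differential privacy. Under $(\epsilon,\delta)$-differential privacy with $0<\delta\le\epsilon/10$, it is $\tilde\Theta((k+n^{1/2}k^{1/6})/\epsilon)$. The upper bounds hold for any number of users and come from an explicit histogram over separating directions. The lower bounds hold for all mechanisms and use only halfplanes and rectangles.

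**Keywords:** Differential Privacy · Euler Histograms · Spatial Regions · Lattice Polygons · Lower Bounds

## 1 Introduction

The areas that matter in planning seldom follow a grid. A store's catchment may be a disc, a rail corridor is a slanted strip, and an evacuation zone may be everything on one side of a line. When each user is represented by a region of frequent visitation, the natural statistic is the number of regions that meet such an area.

Fanaeepour and Rubinstein [1] introduced the non-interactive private release of these counts. They avoid counting a region several times by storing separate counts for the faces, edges and vertices of a partition. With unit cells and regions of diameter $k$, every count receives noise of order $k^2/\epsilon$. Their analysis assumes that a query is a convex union of cells, which on a grid means a cell-aligned rectangle. They expect good utility for other queries too [1, §4.2], but give no bound.

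We ask how well any mechanism can answer all convex queries. Some discretisation is unavoidable (Remark 1), and we place it on the data: users' regions have integer vertices. This matches the pre-processing in [1], where a region is a convex hull of GPS readings, once those readings are rounded to a fixed resolution.

Our mechanism moves the counting argument from the map to the circle of directions. The directions that separate two disjoint convex sets form one arc, so disjoint pairs can be counted by counting where such arcs begin. We organise directions by the denominators of their slopes. A lattice polygon has few edges with large denominators, so it affects few counts.

Our lower bounds use a polygon with about $k^{2/3}$ corners that can be cut off independently. We show that halfplane queries can read these corners even when about $n^2$ translates of the polygon are superimposed.

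**Contributions.** The following statements concern convex lattice polygons of diameter at most $k\le n$ in $[0,n]^2$, with $\epsilon\le1$ and worst-case root-mean-square error per query. Lower bounds assume at least $n^4/\epsilon$ users and $\delta\le\epsilon/10$. Tildes hide factors polylogarithmic in $n$ and, when $\delta>0$, in $1/\delta$.

- Under pure privacy, the optimal error for convex queries is $\tilde\Theta(\sqrt{nk}/\epsilon)$. Halfplanes alone force this error.
- Under approximate privacy, it is $\tilde\Theta((k+n^{1/2}k^{1/6})/\epsilon)$. Up to logarithms, the advantage over pure privacy therefore vanishes at both $k=1$ and $k=n$, and peaks at a factor $n^{1/5}$ when $k=n^{3/5}$.
- For axis-parallel rectangles with arbitrary real corners, the optimal error is $\tilde\Theta(k/\epsilon)$ in both models.
- We also obtain the optimal dependence on a cap on the number of vertices per polygon (Corollary 2).

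## 2 Related Work

Euler histograms are due to Beigel and Tanin [2]. After their private release in [1], related histograms were used for private range queries on trajectories [3]. These structures serve queries aligned with a partition.

For point data, trees of noisy counts answer axis-parallel rectangles with polylogarithmic error [4], and we use such trees as a component. Nikolov [5] treats ranges induced by a fixed polytope. The closest result to ours is that of Muthukrishnan and Nikolov [6]. They show that approximately private halfplane counting on a worst-case set of $N$ planar points has average squared error $\Theta(\sqrt N)$. Our bounds have the same order at $k=1$ and $N\approx n^2$. The dependence on the size of the regions is what is new here.

For general linear queries, optimal error has been related to volumes, discrepancy and factorisation norms [7–9]. Those results leave the relevant quantities to be evaluated for each workload, and ours can have exponentially many record types. Outside privacy, intersections of convex polygons have been studied for their running time [10] and communication cost [11].

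Several of our ingredients are classical. Counting by a sweep of tangent lines is in the spirit of Guibas, Ramshaw and Stolfi [12]. The polygon with many corners is Jarník's [13]. Our strip inequality follows the Fourier and integral-geometric methods of discrepancy theory [14, 15]. We turn it into privacy lower bounds by reconstruction, as in [6, 16], and by a packing-type argument, as in [7].

**Table 1.** Private spatial counting on an $n\times n$ grid, omitting privacy parameters.

| Records | Queries | Error |
|---|---|---|
| Points | Axis-parallel rectangles | Polylogarithmic [4] |
| Points | Halfplanes | Order $\sqrt n$, approximate privacy [6] |
| Convex bodies | Cell-aligned rectangles | Noise of order $k^2$ per stored count [1] |
| Convex lattice polygons | All axis-parallel rectangles | $\tilde\Theta(k)$ (this work) |
| Convex lattice polygons | All convex sets | $\tilde\Theta(\sqrt{nk})$ pure, $\tilde\Theta(k+n^{1/2}k^{1/6})$ approximate (this work) |

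## 3 Preliminaries

### 3.1 Separating Directions

Let $\Gamma$ be the boundary of $[-1,1]^2$, oriented anticlockwise. Its top side consists of the vectors $u(s)=(-s,1)$ for $-1\le s\le1$, and $\langle u(s),(x,y)\rangle=y-sx$. Quarter turns preserve $\mathbb Z^2$. We therefore describe each construction on the top side and repeat it on the other three in rotated coordinates.

**Definition 1.** For nonempty compact sets $X,Q\subset\mathbb R^2$, a vector $u$ *separates $X$ from $Q$* if $\max_{p\in X}\langle u,p\rangle<\min_{p\in Q}\langle u,p\rangle$.

Two nonempty compact convex sets are disjoint exactly when some $u\in\Gamma$ separates the first from the second.

### 3.2 Farey Fractions

We need three elementary facts about reduced fractions with denominator at most $q$.

- **F1.** Distinct such fractions differ by at least $q^{-2}$.
- **F2.** Consecutive ones, $a/d<a'/d'$, satisfy $a'd-ad'=1$.
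- **F3.** The number of them in $(0,1]$ is $\Phi(q)=\sum_{d\le q}\varphi(d)$, where $\varphi$ is Euler's totient, and $q^2/4\le\Phi(q)\le q^2$.

For F3, note that at most $q^2\sum_{p\text{ prime}}p^{-2}<q^2/2$ pairs in $\{1,\dots,q\}^2$ share a prime factor.

### 3.3 Differential Privacy

As in [1], the number of users $m$ is public, and neighbouring databases differ in one record.

**Definition 2.** A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-differentially private* if, for all neighbours $D,D'$ and events $C$,
$$\Pr(\mathcal M(D)\in C)\le e^\epsilon\Pr(\mathcal M(D')\in C)+\delta .$$
Privacy is *pure* when $\delta=0$ and *approximate* otherwise.

We use the following standard facts [17, 18].

- Post-processing preserves privacy.
- Adding independent Laplace noise of scale $\Delta/\epsilon$ to a vector of $L_1$-sensitivity at most $\Delta$ is $(\epsilon,0)$-private.
- For $\epsilon\le1$ and $0<\delta<1$, adding independent Gaussian noise of variance $8\Delta^2\ln(2/\delta)/\epsilon^2$ to a vector of $L_2$-sensitivity at most $\Delta$ is $(\epsilon,\delta)$-private.
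- If $D,D'$ differ in at most $g$ records, then
$$\Pr(\mathcal M(D)\in C)\le e^{g\epsilon}\big(\Pr(\mathcal M(D')\in C)+g\delta\big).\tag{1}$$

## 4 Problem Statement

Let $\Omega=[0,n]^2$ and $G=\Omega\cap\mathbb Z^2$.

**Problem 1.** Given bodies $D=(K_1,\dots,K_m)$ in $\Omega$, privately release a data structure from which, for any closed convex $Q$, one can compute an estimate $\hat N(Q)$ of
$$N_D(Q)=\#\{i:K_i\cap Q\ne\emptyset\}.$$

We replace $Q$ by $Q\cap\Omega$ and answer zero if this is empty. Queries may thus be taken nonempty and compact.

### 4.1 Evaluation Metrics

- **P1. Utility.** The *error* on a family of queries is the supremum, over databases $D$ and queries $Q$ in the family, of $\big(\mathbb E(\hat N(Q)-N_D(Q))^2\big)^{1/2}$.
- **P2. Privacy.** The entire release satisfies Definition 2, with $0<\epsilon\le1$.
- **P3. Consistency and covertness.** Following [1], one may also ask that all responses be the exact counts of some collection of bodies. Section 5.4 addresses this. Our lower bounds do not require it.

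### 4.2 Assumptions

Fix integers $1\le k\le n$ and a cap $v\in\{3,4,\dots\}\cup\{\infty\}$. Every body must be *admissible*, meaning that:

- **A1.** It is the convex hull of a nonempty subset of $G$. Points and segments are allowed.
- **A2.** Its Euclidean diameter is at most $k$.
- **A3.** It has at most $v$ vertices.

The main case is $v=\infty$. Throughout, we write
$$w=\min\{v,k^{2/3}\},\qquad J=\lceil\log_2k\rceil,\qquad L=\log_2(2n).$$
Constants in $O(\cdot)$ and $\gtrsim$ are absolute.

## 5 Algorithms and Analysis

The mechanism has three stages and an optional fourth:

- *Fan* represents a body by arcs of directions, each with an extreme vertex.
- *Sweep* aggregates these into a histogram that answers convex queries exactly.
- *Perturb* adds noise.
- *Fit* converts the release into a synthetic collection of bodies.

### 5.1 Algorithm: Fan

For $0\le j\le J$, cut the slope interval $[-1,1]$ at all fractions with denominator at most $2^j$ and at all multiples of $4^{-j}$. The closed intervals between consecutive cuts are the *level-$j$ arcs*. The cuts are nested as $j$ grows, so the arcs form a forest. Arcs at different levels are treated as distinct even if they coincide as sets.

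A level-$j$ arc has length at most $4^{-j}$. By F1, the level-$j$ cuts are the union of two $4^{-j}$-separated sets, both containing $\pm1$. Hence each side of $\Gamma$ has at most $4\cdot4^j$ level-$j$ arcs. The interior of a level-$(j-1)$ arc contains at most four points of each set, so every arc has at most nine children.

The function $s\mapsto\max_{(x,y)\in K}(y-sx)$ is piecewise linear. Its breakpoints are the slopes of the edges on the upper boundary of $K$. Call an arc *split* if it has a breakpoint in its interior.

> **Algorithm 1 (Fan).** Start with the level-0 arcs on all four sides. Repeatedly replace each split arc by its children. Call the resulting arcs the *leaves* of $K$. For each leaf $I$, output a vertex $p(K,I)$ that maximises $\langle u,\cdot\rangle$ over $K$ for every $u\in I$.

Such a vertex exists because the maximum is linear on an unsplit arc.

**Lemma 1.** *For admissible $K$, Fan stops by level $J$, and the leaves tile $\Gamma$. There are at most $72B_j$ leaves at level $j$, where*
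$$B_j=\min\{4^j,\ v,\ k2^{-j}\}.$$

*Proof.* Consider one side. An edge whose slope has reduced denominator $d$ has horizontal extent at least $d$. The upper edges have total horizontal extent at most $k$, so the denominators of the breakpoints sum to at most $k$.

A breakpoint interior to a level-$j$ arc has denominator greater than $2^j$. Thus no level-$J$ arc is split, and at most $\min\{v,k2^{-j}\}$ level-$j$ arcs are split.

For $j\ge1$, each level-$j$ leaf has a split parent. The side therefore has at most $\min\{4\cdot4^j,9v,18k2^{-j}\}\le18B_j$ such leaves. At level 0 it has at most two, and $B_0=1$. Finally, replacing an arc by its children preserves a tiling. ∎

### 5.2 Algorithm: Sweep

For an arc $I$ with initial direction $u_0$, define the *wedge*
$$W_I(Q)=\{p:\ u_0\text{ does not separate }\{p\}\text{ from }Q,\text{ but some }u\in I\text{ does}\}.$$
The next identity takes the place of Euler's formula in preventing duplicate counting.

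**Lemma 2.** *For admissible $K$ and nonempty compact convex $Q$,*
$$\mathbf 1[K\cap Q=\emptyset]=\sum_{I\text{ a leaf of }K}\mathbf 1[p(K,I)\in W_I(Q)].$$

*Proof.* Let $U\subseteq\Gamma$ be the set of directions separating $K$ from $Q$. A direction in a leaf $I$ separates $K$ from $Q$ exactly when it separates $\{p(K,I)\}$ from $Q$. So the term for $I=[u_0,u_1]$ equals one exactly when $u_0\notin U$ and $I\cap U\ne\emptyset$. If $K$ meets $Q$, then $U$ is empty and all terms vanish.

Otherwise the separating vectors form a nonempty open convex cone that omits the origin. Hence $U$ is an open arc with no antipodal pair, and its intersection with each side of $\Gamma$ is an interval. Let $u^-\notin U$ be its initial endpoint.

Suppose $u^-\in[u_0,u_1)$. Then $I$ contains points of $U$ just after $u^-$. Also $u_0\notin U$, since otherwise the interval $I\cap U$ would contain $u^-$. Conversely, if $u_0\notin U$ and $I$ meets $U$, then the interval $I\cap U$ begins at $u^-$, and $u^-\in[u_0,u_1)$.

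The half-open leaves partition $\Gamma$, so exactly one term equals one. ∎

To count vertices in wedges, give the arc $I=[s_0,s_1]$ the skew coordinates
$$\xi=y-s_0x,\qquad \eta=y-s_1x .$$
An *$I$-box* is the set of points of $G$ whose coordinates $(\xi,\eta)$ lie in a product of two intervals.

**Lemma 3.** *Let $c_0,c_1\in Q$ minimise $\xi$ and $\eta$ respectively. Put $\omega=s_1-s_0$ and $\ell=x(c_1)-x(c_0)$. Then $\ell\ge0$, and $W_I(Q)\cap G$ is a disjoint union of at most $5(1+\ell\sqrt\omega)$ $I$-boxes.*

*Proof.* Work in the coordinates $(\xi,\eta)$. Let $Q^+$ be the set of points that no direction of $I$ separates from $Q$. It is an intersection of halfplanes of the form $(1-\lambda)\xi+\lambda\eta\ge\text{const}$ with $0\le\lambda\le1$. Thus $Q^+$ is convex, contains $Q$, and is closed under increasing either coordinate. Moreover, $W_I(Q)=\{\xi\ge\xi(c_0)\}\setminus Q^+$.

Consider the rectangle
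$$R=[\xi(c_0),\xi(c_1)]\times[\eta(c_1),\eta(c_0)].$$
Its side lengths are nonnegative. They sum to $\omega\ell$ because $\xi-\eta=\omega x$, so $\ell\ge0$.

A point outside $R$ with $\xi\ge\xi(c_0)$ and $\eta\ge\eta(c_1)$ dominates $c_0$ or $c_1$ in both coordinates, and so lies in $Q^+$. A point with $\eta<\eta(c_1)$ does not lie in $Q^+$. Therefore
$$W_I(Q)=\{\xi\ge\xi(c_0),\ \eta<\eta(c_1)\}\ \sqcup\ (R\setminus Q^+).$$
The first part gives one box. If a side of $R$ has length zero, its lower left corner is $c_0$ or $c_1$, so $R\subseteq Q^+$ and we are done.

Otherwise put $t=\lfloor\ell\sqrt\omega\rfloor+1$. Partition $R$ into $t^2$ cells by dividing each side into $t$ disjoint intervals of equal length. In each column, the cells disjoint from $Q^+$ form an initial segment. These cells give at most $t$ boxes in total.

Call a cell *mixed* if it meets both $Q^+$ and its complement. If a cell meets $Q^+$, all later cells on its rising diagonal lie inside $Q^+$. There are consequently at most $2t-1$ mixed cells.

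Each cell has area at most $(\omega\ell/t)^2<\omega$, so any triangle inside it has area less than $\omega/2$. The change of coordinates has determinant $\omega$, so three non-collinear lattice points span area at least $\omega/2$. Hence the points of $G$ in a cell are collinear.

In a mixed cell, the points of $G$ lying in the convex set $Q^+$ are consecutive along their line. The others form at most two runs. The bounding rectangle of a run lies inside the cell and contains no further point of $G$, so each run is an $I$-box.

The total is at most $1+t+2(2t-1)\le5t$. ∎

For each arc $I$, build balanced binary trees on the distinct values of $\xi$ and of $\eta$ over $G$. Each tree has at most $h=\lceil2\log_2(n+1)\rceil+1=O(L)$ levels. Every pair of nodes, one from each tree, defines a *canonical* $I$-box, and we discard the empty ones. A point lies in at most $h^2$ canonical $I$-boxes. Every $I$-box is a disjoint union of at most $4h^2$ of them.

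> **Algorithm 2 (Sweep).** For each arc $I$ and canonical $I$-box $C$, store
> $$H_{I,C}=\#\{i:\ I\text{ is a leaf of }K_i\text{ and }p(K_i,I)\in C\}.$$
> To answer $Q$, decompose $W_I(Q)\cap G$ into canonical boxes for every arc $I$, using Lemma 3. Return $m$ minus the sum of the corresponding counts.

**Utility.** The decomposition does not depend on the data. By Lemma 2, the response is exactly $N_D(Q)$.

**Lemma 4.** *A query of diameter $r$ can be answered using each stored count at most once, and using at most*
$$T_j=80h^2(4^{j+1}+r2^{-j})$$
*counts at level $j$. For an axis-parallel rectangle, the bound holds with $r$ replaced by zero.*

*Proof.* On each side, fix one minimiser of $y-sx$ over $Q$ for every cut $s$. The numbers $\ell$ in Lemma 3 then telescope over the level-$j$ arcs of that side, with sum at most $r$. Since $\sqrt\omega\le2^{-j}$, the four sides need at most $20(4^{j+1}+r2^{-j})$ boxes. Each box needs at most $4h^2$ counts. Boxes of the same arc are disjoint, so no count is repeated.

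No arc has slope zero in its interior. For a rectangle, one corner therefore minimises both $\xi$ and $\eta$, and we may take $\ell=0$ for every arc. ∎

**Computational Complexity.** There are $O(k^2)$ arcs, each with at most $|G|h^2$ canonical boxes. The histogram thus has $O(k^2n^2L^2)$ entries. Building it takes polynomial time, as does answering a polygonal query with rational vertices.

### 5.3 Algorithm: Perturb

Let $\Delta_j=144B_jh^2$.

> **Algorithm 3 (Perturb).** Add independent centred noise to every count. At level $j$, use Laplace noise of scale $(J+1)\Delta_j/\epsilon$ for pure privacy, or Gaussian noise of variance $8(J+1)\Delta_j\ln(2/\delta)/\epsilon^2$ for approximate privacy. Answer queries as in Sweep.

**Privacy.** By Lemma 1, a user contributes to level $j$ a zero-one vector with at most $72B_jh^2$ ones. Replacing a user changes that level by a vector whose $L_1$-norm and squared $L_2$-norm are both at most $\Delta_j$.

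Dividing each level $j$ by $\Delta_j$ gives total $L_1$-sensitivity at most $J+1$. Dividing it instead by $\sqrt{\Delta_j}$ gives total $L_2$-sensitivity at most $\sqrt{J+1}$. Both privacy guarantees now follow from Section 3.3.

**Utility.**

**Theorem 1.** *For any database of admissible bodies and any compact convex query of diameter $r$, the response is unbiased. Its standard deviation $\sigma$ satisfies*
$$\sigma=O\big(\epsilon^{-1}L^{9/2}\,(k+r^{1/2}w^{3/4})\big)$$
*with Laplace noise, and*
$$\sigma=O\big(\epsilon^{-1}L^{5/2}\sqrt{\ln(2/\delta)}\,(k+r^{1/2}w^{1/4})\big)$$
*with Gaussian noise. For axis-parallel rectangles, the terms containing $r$ can be omitted. In all cases, the absolute error exceeds $\sigma\ln(4/\beta)$ with probability at most $\beta$.*

*Proof.* Since $\min\{4^j,k2^{-j}\}\le k^{2/3}$, we have $B_j\le\min\{4^j,w\}$. Summing geometric series on either side of $4^j=w$ gives
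$$\sum_jB_j^22^{-j}=O(w^{3/2}),\qquad\sum_jB_j2^{-j}=O(w^{1/2}).$$
From $B_j\le k2^{-j}$ and $2^J\le2k$ we also get
$$\sum_jB_j^24^j\le(J+1)k^2,\qquad\sum_jB_j4^j\le4k^2 .$$
By Lemma 4, the variance with Laplace noise is at most
$$\frac{2(J+1)^2}{\epsilon^2}\sum_jT_j\Delta_j^2=O\big(\epsilon^{-2}L^8(Lk^2+rw^{3/2})\big).$$
With Gaussian noise it is at most
$$\frac{8(J+1)\ln(2/\delta)}{\epsilon^2}\sum_jT_j\Delta_j=O\big(\epsilon^{-2}L^5\ln(2/\delta)(k^2+rw^{1/2})\big).$$

For the tail bound, let $X$ be the signed error and assume $\sigma>0$. If $X$ is a sum of independent Laplace variables with scales $\lambda_i$, then $\sum_i\lambda_i^2/\sigma^2=1/2$, so
$$\mathbb Ee^{\pm X/\sigma}=\prod_i(1-\lambda_i^2/\sigma^2)^{-1}\le2 .$$
For Gaussian $X$, this expectation is $e^{1/2}\le2$. Markov's inequality finishes the proof. ∎

### 5.4 Algorithm: Fit

> **Algorithm 4 (Fit).** Given a finite query family $\mathcal Q$ fixed in advance, output $m$ admissible bodies whose counts minimise the largest deviation from Perturb's responses on $\mathcal Q$.

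**Privacy.** Fit is post-processing.

**Corollary 1.** *Fit is consistent and covert. With probability at least $1-\beta$, all its errors on $\mathcal Q$ are at most $2\sigma\ln(4|\mathcal Q|/\beta)$, where $\sigma$ is the largest standard deviation of Perturb on $\mathcal Q$.*

*Proof.* The true database is a candidate, so Fit at most doubles the largest error. Apply Theorem 1 and a union bound. ∎

A halfplane meets a body exactly when it contains one of its vertices. Halfplanes cut out $O(n^4)$ subsets of $G$, so Corollary 1 covers all of them at once. Fit is a finite search, and we make no claim that it is efficient.

## 6 Lower-Bound Study

We now show that no mechanism improves on the worst-case error of Theorem 1 by more than logarithmic factors. In both constructions, responses estimate sums of hidden weights over thin strips. Accurate strip sums reveal the weights, which privacy forbids.

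### 6.1 Reconstruction from Strip Counts

We use the mean-value inequality of Montgomery and Vaughan [19]. If finitely many real numbers $\lambda_l$ are pairwise at least $\gamma$ apart, then for any interval $E$ and complex numbers $A_l$,
$$\int_E\Big|\sum_lA_le^{-2\pi\mathrm i\lambda_lf}\Big|^2df\ \ge\ (|E|-1/\gamma)\sum_l|A_l|^2.\tag{2}$$

Call a finite set $P$ of points $p=(\xi_p,\eta_p)$ *spread* if any two of its points either differ by at least 8 in $\eta$, or agree in $\eta$ and differ by at least 8 in $\xi$. For $z\in\mathbb R^P$, $a\in[1,2]$ and $c\in\mathbb R$, define
$$Sz(a,c)=\sum_{p\in P}z_p\,\mathbf 1[c\le\xi_p+a\eta_p<c+1].$$

**Lemma 5.** *Let $P$ be spread, and suppose that $\xi_p+a\eta_p\in[c_-,c_+]$ for all $p\in P$ and $a\in[1,2]$. Suppose that for every $(a,c)\in\Lambda=[1,2]\times[c_--1,c_+]$ we have an estimate of $Sz(a,c)$ with mean squared error at most $\sigma^2$. Then a fixed linear function $\hat z$ of finitely many of these estimates satisfies*
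$$\mathbb E\|\hat z-z\|_2^2\le80\,(c_+-c_-+1)\,\sigma^2 .$$

*Proof.* Put $Z(f,f')=\sum_pz_pe^{-2\pi\mathrm i(\xi_pf+\eta_pf')}$. Plancherel's identity in $c$ gives
$$\int_1^2\!\!\int_{\mathbb R}(Sz)^2\,dc\,da=\int_1^2\!\!\int_{\mathbb R}|Z(f,af)|^2\Big(\frac{\sin\pi f}{\pi f}\Big)^2df\,da .$$
Keep only $f\in[1/4,1/2]$, where the last factor is at least $4/\pi^2$. Substitute $f'=af$, noting that $1/f\ge2$. The integral is then at least
$$\frac8{\pi^2}\int_{1/4}^{1/2}\!\int_f^{2f}|Z(f,f')|^2\,df'\,df .$$
Group the points by their value of $\eta$ and apply (2) in $f'$. Then apply (2) in $f$ within each group. Both intervals have length at least $1/4$ and the separation is 8, so each application contributes a factor of at least $1/8$. Since $Sz$ vanishes outside $\Lambda$, for every $z$ we obtain
$$\iint_\Lambda(Sz)^2\ge\frac{\|z\|_2^2}{8\pi^2}\ge\frac{\|z\|_2^2}{80}.\tag{3}$$

Partition $\Lambda$ according to which subset of $P$ lies in the strip. Choose one representative from each of the finitely many classes of positive area, and weight it by that area. The left side of (3) equals $\|Sz\|_*^2$ for the resulting weighted Euclidean norm. The weights sum to $c_+-c_-+1$.

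Let $Y$ be the vector of estimates at the representatives. Define $\hat z$ so that $S\hat z$ is the orthogonal projection of $Y$ onto the range of $S$. By (3),
$$\|\hat z-z\|_2^2\le80\|S\hat z-Sz\|_*^2\le80\|Y-Sz\|_*^2 .$$
Take expectations. ∎

### 6.2 Limits on Reconstruction

**Lemma 6.** *Let a database depend on a uniformly random secret, and let an estimate of that secret be computed from an $(\epsilon,\delta)$-private release.*

*(a) Suppose the secret is a bit $\theta$ that affects at most $1/\epsilon$ records, and $\delta\le\epsilon/10$. Then $\mathbb E(\hat\theta-\theta)^2\ge1/32$.*

*(b) Suppose the secret is a vector $b\in\{0,1\}^V$ that affects at most $V/(4\epsilon)$ records, and $\delta=0$. Then $\mathbb E\|\hat b-b\|_2^2\ge V/32$.*

*Proof.* Round each coordinate of the estimate to the nearer of 0 and 1. Every wrongly rounded coordinate contributes at least $1/4$ to the squared error.

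(a) Let $\pi_0,\pi_1$ be the probabilities of wrong rounding under the two values of $\theta$. By (1), $1-\pi_0\le e(\pi_1+1/10)$. Hence $\pi_0+\pi_1\ge1/e-1/10>1/4$, and rounding fails with probability at least $1/8$.

(b) Let $d$ be the number of wrongly rounded coordinates. By (1), the law of the rounded estimate under any $b$ is at most $e^{V/4}$ times its law under $b=0$. For any fixed guess, the average of $3^{-d}$ over uniform $b$ is $(2/3)^V$. Jensen's inequality gives
$$3^{-\mathbb Ed}\le\mathbb E\,3^{-d}\le e^{V/4}(2/3)^V .$$
Thus $\mathbb Ed\ge V(\ln\frac32-\frac14)/\ln3\ge V/8$. ∎

When there are several independent secrets, we apply Lemma 6 to each one after conditioning on the others. A construction with fewer than $m$ users is padded with fixed bodies, whose known contributions are subtracted from the responses.

### 6.3 Varying the Corners: Halfplane Queries

**Lemma 7.** *There are an integer $q\ge\sqrt w/4$, a power of two $V$ with $q^2/16\le V\le w$, and bodies $K_b$ for $b\in\{0,1\}^V$, with the following properties.*

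*(i) The translate $t+K_b$ is admissible for every $t\in\mathbb Z^2\cap[0,n/2]^2$.*

*(ii) For each $i\le V$ there are linearly independent linear forms $\psi_i,\psi_i'$, with integer coefficients of absolute value at most $q$, such that for all $a\in[1,2]$,*
$$\max_{K_b}(\psi_i+a\psi_i')=\mu_i(a)+b_i ,$$
*where $\mu_i(a)$ does not depend on $b$.*

*Proof.* If $w<4$, take $q=V=1$, $K_b=\{(b,0)\}$, $\psi_1=x$ and $\psi_1'=y$.

Otherwise let $q=\lfloor\sqrt w/2\rfloor$, and let $V$ be the largest power of two with $2V\le\Phi(q)+1$. By F3, $q^2/16\le V\le q^2$.

List in increasing order the first $2V$ reduced fractions in $[0,1]$ with denominator at most $q$. Let $e_l$ be the vector (denominator, numerator) of the $l$th fraction. Then $\det(e_l,e_{l'})>0$ for $l<l'$, and $\det(e_l,e_{l+1})=1$ by F2. Put $p_0=0$ and $p_l=e_1+\dots+e_l$, and define
$$K_b=\operatorname{conv}\big(\{p_0,p_2,\dots,p_{2V}\}\cup\{p_{2i-1}:b_i=1\}\big).$$
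This body has at most $2V+1\le3q^2\le v$ vertices and lies in $[0,2q^3]^2\subseteq[0,k/4]^2$. This proves (i).

For (ii), set $\psi_i(p)=\det(p,e_{2i})$ and $\psi_i'(p)=\det(p,e_{2i-1})$. The form $\psi=\psi_i+a\psi_i'$ is positive on $e_l$ for $l\le2i-1$ and negative on $e_l$ for $l\ge2i$. Moreover,
$$\psi(e_{2i-1})=1,\qquad\psi(e_{2i})=-a\le-1 .$$
So $\psi(p_{2i-1})=\psi(p_{2i-2})+1$, and every other $p_l$ has value at most $\psi(p_{2i-2})$. Take $\mu_i(a)=\psi(p_{2i-2})$. ∎

**Theorem 2.** *Let $m\ge n^2w/\epsilon$, and let an $(\epsilon,\delta)$-private mechanism for admissible bodies have error $\sigma$ on closed halfplanes.*

*(a) If $\delta\le\epsilon/10$, then $\sigma\gtrsim n^{1/2}w^{1/4}/\epsilon$.*

*(b) If $\delta=0$, then $\sigma\gtrsim n^{1/2}w^{3/4}/\epsilon$.*

*Proof.* Let $T=8\mathbb Z^2\cap[0,n/2]^2$, so that $n^2/256\le|T|\le n^2$. To each $t\in T$ assign the same number $g\le V/\epsilon$ of users, each holding a body of the form $t+K_b$. This takes at most $n^2w/\epsilon$ users. Let $z_{t,i}$ be the number of users at $t$ with $b_i=1$.

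Fix $i$ and $a\in[1,2]$, and write $\psi=\psi_i+a\psi_i'$. By Lemma 7, the body $t+K_b$ meets the halfplane $Q=\{\psi\ge\mu_i(a)+c+1\}$ exactly when $\psi(t)+b_i\ge c+1$. Therefore
$$N_D(Q)=g\cdot\#\{t\in T:\psi(t)\ge c+1\}+\sum_{t\in T}z_{t,i}\,\mathbf 1[c\le\psi(t)<c+1].$$
The first term is known. The second is a strip sum over the points $(\psi_i(t),\psi_i'(t))$. These are distinct points of $8\mathbb Z^2$, so they are spread. Also $|\psi(t)|\le3qn$. Applying Lemma 5 for each $i$, and using $6qn+1\le7qn$, gives an estimate with
$$\mathbb E\|\hat z-z\|_2^2\le560\,Vqn\,\sigma^2.\tag{4}$$
We now choose the databases in two ways. Write $z_t=(z_{t,1},\dots,z_{t,V})$.

(a) Let $\chi_1,\dots,\chi_V\in\{\pm1\}^V$ be the rows of a Hadamard matrix. Put $g_0=\lfloor1/\epsilon\rfloor$ and $g=g_0V$. For every $t\in T$ and $l\le V$, draw an independent uniform bit $\theta_{t,l}$. Give $g_0$ users the body $t+K_b$ with
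$$b=\theta_{t,l}\,\chi_l+(\mathbf 1-\chi_l)/2\in\{0,1\}^V .$$
Then $z_t$ equals $g_0\sum_l\theta_{t,l}\chi_l$ plus a fixed vector. Inverting this affine map turns $\hat z$ into an estimate $\hat\theta$. Orthogonality and Lemma 6(a) give
$$\mathbb E\|\hat z-z\|_2^2=g_0^2V\,\mathbb E\|\hat\theta-\theta\|_2^2\ge g_0^2V^2|T|/32 .$$
Comparing with (4),
$$\sigma^2\gtrsim\frac{nV}{q\epsilon^2}\gtrsim\frac{nq}{\epsilon^2}\gtrsim\frac{nw^{1/2}}{\epsilon^2}.$$

(b) If $V<4$, then $w\le256V$ is bounded, and (a) suffices. Otherwise put $g=\lfloor V/(4\epsilon)\rfloor\ge V/(8\epsilon)$. For each $t$, draw an independent uniform $b_t\in\{0,1\}^V$ and give all $g$ users at $t$ the body $t+K_{b_t}$. Then $z_t=gb_t$, and Lemma 6(b) gives
$$\mathbb E\|\hat z-z\|_2^2\ge g^2V|T|/32 .$$
Comparing with (4),
$$\sigma^2\gtrsim\frac{nV^2}{q\epsilon^2}\gtrsim\frac{nq^3}{\epsilon^2}\gtrsim\frac{nw^{3/2}}{\epsilon^2}.\qquad∎$$

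### 6.4 Varying One Edge: Rectangle Queries

The term $k$ in Theorem 1 has a different cause. About $k^4$ lines through pairs of lattice points cross a square of side $k$, and queries with real corners can tell them apart.

**Theorem 3.** *Let $m\ge k^4/\epsilon$ and $\delta\le\epsilon/10$. Every $(\epsilon,\delta)$-private mechanism has error $\sigma\gtrsim k/\epsilon$ on axis-parallel rectangles with real corners, even when $v=3$.*

*Proof.* Put $g=\lfloor1/\epsilon\rfloor$. If $k<5$, let a uniform bit decide whether $g$ users hold the point $(0,0)$ or the point $(n,0)$. Query $[0,1/2]^2$ and apply Lemma 6(a).

Otherwise let $\kappa=\lfloor k/5\rfloor$. Consider the lines $y=sx+\rho$ in which $s\in(0,1]$ has reduced denominator $d\le\kappa$, and $\rho\in d^{-1}\mathbb Z\cap[0,\kappa)$. There are at most $\kappa^4$ of them. By Cauchy–Schwarz and F3, their number is
$$\kappa\sum_{d\le\kappa}d\,\varphi(d)\ \ge\ \kappa\sum_{d\le\kappa}\varphi(d)^2\ \ge\ \Phi(\kappa)^2\ \ge\ \kappa^4/16 .$$

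The abscissae of the lattice points on such a line form a residue class modulo $d$. We can therefore choose lattice points $(x_1,y_1)$ and $(x_2,y_2)$ on it with $0\le x_1\le\kappa$ and $2\kappa\le x_2\le3\kappa$. Together with $(x_2,y_1)$, they span a triangle lying on and below the line. This triangle is contained in $[0,4\kappa]^2$ and has diameter at most $3\sqrt2\kappa\le k$, so it is admissible.

For each line $p$, draw an independent uniform bit $\theta_p$. Give $g$ users the line's triangle if $\theta_p=1$, and the point $(n,0)$ otherwise. Put $z_p=g\theta_p$.

Represent each line by the point $(\xi_p,\eta_p)=(8\kappa\rho,\,8\kappa^2s)$. These points are spread, by F1 and because $d\le\kappa$. For $a\in[1,2]$, we have $0\le\xi_p+a\eta_p\le24\kappa^2$. Consider the rectangle
$$Q(a,c)=\Omega\cap\{x\le a\kappa,\ y\ge c/(8\kappa)\}.$$
It misses $(n,0)$. Since $s>0$ and $x_1\le a\kappa\le x_2$, it meets the triangle of $p$ exactly when $sa\kappa+\rho\ge c/(8\kappa)$, that is, when $\xi_p+a\eta_p\ge c$. Hence
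$$Sz(a,c)=N_D(Q(a,c))-N_D(Q(a,c+1)).$$
The mechanism estimates this difference with mean squared error at most $4\sigma^2$. Lemmas 5 and 6(a) now give
$$\frac{\kappa^4}{16}\cdot\frac{g^2}{32}\ \le\ \mathbb E\|\hat z-z\|_2^2\ \le\ 80\cdot25\kappa^2\cdot4\sigma^2 .$$
Thus $\sigma\gtrsim g\kappa\gtrsim k/\epsilon$. ∎

### 6.5 Full Theoretical Analysis

**Corollary 2.** *Assume A1–A3, $0<\epsilon\le1$ and $m\ge n^4/\epsilon$. The optimal error $\sigma^*$ on all closed convex queries satisfies*
$$\frac{k+n^{1/2}w^{3/4}}{\epsilon}\ \lesssim\ \sigma^*\ \lesssim\ L^{9/2}\,\frac{k+n^{1/2}w^{3/4}}{\epsilon}$$
*under pure privacy. Under approximate privacy with $0<\delta\le\epsilon/10$, it satisfies*
$$\frac{k+n^{1/2}w^{1/4}}{\epsilon}\ \lesssim\ \sigma^*\ \lesssim\ L^{5/2}\sqrt{\ln(2/\delta)}\ \frac{k+n^{1/2}w^{1/4}}{\epsilon}.$$
*Without a cap on vertices, these rates are $\tilde\Theta(\sqrt{nk}/\epsilon)$ and $\tilde\Theta((k+n^{1/2}k^{1/6})/\epsilon)$. On axis-parallel rectangles with real corners, the optimal error is $\tilde\Theta(k/\epsilon)$ in both models.*

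*Proof.* Combine Theorems 1–3, using $r\le\sqrt2\,n$. For $v=\infty$, substitute $w=k^{2/3}$ and note that $k\le\sqrt{nk}$. ∎

**Remark 1.** An assumption such as A1 is necessary. Fix the physical size of the map and the diameter bound, and allow real vertices. The bodies then include lattice polygons at every resolution, with $n$ and $k$ arbitrarily large. By Theorem 3, no error bound independent of the number of users is possible, even for rectangles. The approach of [1] avoids this obstacle by restricting the queries instead.

## 7 Concluding Remarks

For convex lattice polygons and sufficiently many users, we have determined the per-query cost of privately answering arbitrary convex queries, up to logarithmic factors. The cost has two sources. The many possible positions of a single edge account for the term $k$. The many independent corners of a polygon multiply the $\sqrt n$ cost of halfplane counting by $k^{1/2}$ under pure privacy, and by $k^{1/6}$ under approximate privacy. One histogram over separating directions attains both rates.

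Our lower bounds use queries that cross cell boundaries, so they do not apply to the cell-aligned rectangles of [1]. Our upper bounds hold for each query, and for any fixed finite family at a cost logarithmic in its size. They do not give the same accuracy on all convex queries simultaneously. We leave open that simultaneous error, the exact logarithmic factors, the rates for small databases, and an efficient version of Fit.
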